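\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{\textbf{Ergodic classification of birth and death processes on $\Z$ with stationary time-varying intensities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We study birth and death processes on $\Z$ whose intensities are stationary and ergodic in time (for example, periodic) and have positive means. Their dependence on the state $k$ is arbitrary, subject to a bound of order $o(\log|k|)$. We prove that, for almost every realization of the intensities, exactly one of three things happens. The process converges to a unique limiting regime; or it is weakly ergodic without a limiting regime; or it remembers exactly one linear functional of its initial distribution. Duality exchanges the first and the third case, and the logarithmic bound is sharp. For double-ended queues the case is determined by the signs of the two mean drifts, provided that on each side with zero mean drift the accumulated drift is $o(|t|^{1/2})$. The exponent $1/2$ is sharp. Above it we construct a queue which is critically loaded on both sides and still has a limiting regime. This regime disappears when one intensity is changed, and the truncations to $\{-N,\dots,N\}$ do not approximate it.

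\section{Introduction}

Let $X(t)$ be the position of a particle which moves on the integers and, being in the state $k$ at time $t$, steps to the right with intensity $\lambda_k(t)$ and to the left with intensity $\mu_k(t)$. This is the non-homogeneous bilateral birth and death process (BDP). The standard example is the double-ended queue \cite{Kendall}, in which $X(t)$ is the number of waiting passengers minus the number of waiting taxis. Two questions come before any computation with such a model. Does the process forget its initial state, that is, is it weakly ergodic? Does it have a limiting time-dependent regime?

For constant intensities the theory is classical; see \cite{Pruitt}, and \cite{Aldous} for tail $\sigma$-fields. For time-varying intensities the main tool has been the logarithmic norm \cite{Zeifman,GZ}, which Satin, Razumchik, Zeifman and Kovalev \cite{SRZK} carried over from $\Z_+$ to $\Z$. They obtain convergence and truncation bounds whenever a suitable sequence of weights $\{d_k\}$ can be found. Their condition is only sufficient. They point out that the weights must be guessed, and that little is known about general time- and state-dependent intensities.

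Structural results exist in neighbouring settings. The decomposition--separation theorem describes all finite non-homogeneous chains (see \cite{GS} for its history). Cogburn \cite{Cogburn} and Orey \cite{Orey} developed the general ergodic theory of chains with stationary random transition matrices. Walks in environments that are stationary in both time and space are treated in \cite{OS,CK}. The closest result known to us is due to Gordenko \cite{Gordenko}. She classifies compositions of independent identically distributed homeomorphisms of the line, and shows that escape to both infinities corresponds to a stationary probability measure for the inverse system. In the present paper there is no independence in time and no stationarity in space, and the statements concern the $l_1$-distance for a fixed realization of the intensities.

Our first aim is a complete list of the possible behaviours. Suppose that the intensities are stationary and ergodic in time, have positive means and are $o(\log|k|)$. Theorem~2 shows that there are only three types of processes. In particular, if the process admits any consistent family of distributions on the whole time axis, then this family is unique and attracts every initial distribution. Weak ergodicity fails exactly when the dual process admits such a family. The statements hold for almost every realization, and hence without exception for intensities with a common period. For bounded intensities which are not stationary, a weaker form survives: if the state $0$ is left at a rate bounded below, then for most starting times three copies of the process started around $0$ are unlikely to stay apart. Theorem~1 gives the exact order of this bound.

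Our second aim is to find the type of a double-ended queue. Theorem~3 does so explicitly, critical cases included, under a square-root bound on the accumulated drift on a critical side. Theorem~4 shows that without this bound three facts familiar from constant intensities all fail. The process can have a limiting regime although neither of its halves has one. The regime can be destroyed by changing one positive intensity. Large symmetric truncations can stay far from it. So the bilateral problem cannot in general be reduced to two problems on half-lines.

The proofs use coalescing paths and Siegmund duality \cite{Siegmund}. The counting in Lemma~2 follows an idea of Burton and Keane \cite{BK} and Licea and Newman \cite{LN}, who compare the area of a box with its perimeter. With stationarity in time alone, that comparison gives no contradiction. The missing step is Lemma~1, which shows that the flow of distinct paths to infinity has zero rate.

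Below $\|\cdot\|$ is the $l_1$-norm, vectors are columns, and $c$, $C$ are positive constants which may change from line to line.

\section{Preliminaries}

The intensities are non-negative measurable functions of $t\in\R$. We assume that for some constants $\Delta_k$
\begin{equation}\label{A1}
\lambda_k(t)+\mu_k(t)\le\Delta_k,\qquad \Delta_k=o(\log|k|)\quad\text{as }|k|\to\infty .
\end{equation}
This includes the bounded intensities of \cite{SRZK}. Let $P(s,t)=(p_{ik}(s,t))$ be the transition matrix, and let $\vp(t)=P(0,t)^T\vp(0)$. The process is \emph{weakly ergodic} if $\|\vp^*(t)-\vp^{**}(t)\|\to0$ for any two initial distributions. A \emph{limiting regime} is a family of probability vectors $\pi(t)$, $t\in\R$, such that $\pi(t)=P(s,t)^T\pi(s)$ for all $s\le t$. No attraction property is included in this definition; Theorem~2 will supply it. A bounded function $f(t,k)$ is \emph{harmonic} if $f(s,\cdot)=P(s,t)f(t,\cdot)$ for all $s\le t$.

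We call the intensities \emph{stationary} if
\begin{equation}\label{A2}
\lambda_k(t)=\lambda_k(\theta_t\omega),\quad \mu_k(t)=\mu_k(\theta_t\omega),\quad \EE\lambda_k>0,\quad \EE\mu_k>0\qquad(k\in\Z),
\end{equation}
where $\theta_t$ is a measurable ergodic measure-preserving flow on a probability space, and the $\Delta_k$ do not depend on $\omega$. Periodic intensities correspond to a rotation of the circle, and quasi-periodic ones to a linear flow on a torus. By the ergodic theorem, for almost every $\omega$ the integral of every intensity over each half-axis is infinite. Hence $p_{ik}(s,t)>0$ if $s$ is fixed and $t$ is large, or if $t$ is fixed and $-s$ is large.

\paragraph{Paths.} For each $k$ draw arrows $k\to k+1$ and $k\to k-1$ at the points of independent Poisson processes with intensities $\lambda_k(t)$ and $\mu_k(t)$. Let $X_{s,t}(k)$ be the position at time $t$ of the path which starts from $k$ at time $s$ and follows the arrows. By \eqref{A1},
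\begin{equation}\label{div}
\sum_{k>0}e^{-\tau\Delta_k}=\sum_{k<0}e^{-\tau\Delta_k}=\infty\qquad\text{for every }\tau>0 .
\end{equation}
So in any bounded time interval there are states arbitrarily far on both sides from which no arrow leaves. Therefore the paths do not explode, and the map $X_{s,t}$ is non-decreasing and unbounded in both directions. Each path is a copy of the BDP. Paths move independently until they meet, and coincide afterwards.

The symbols $\Pr$ and $\E$ refer to the arrows, with the intensities fixed. Under \eqref{A2}, $\PP$ and $\EE$ refer to $\omega$ and the arrows together. The arrows can be obtained by thinning homogeneous Poisson processes independent of $\omega$. The time shift of the latter is mixing, so $\PP$ is ergodic.

\paragraph{The dual process.} For $y\in\Z+\frac12$ and $s\le t$, define $Y_{t,s}(y)\in\Z+\frac12$ by
\begin{equation}\label{dual}
X_{s,t}(k)>y\iff k>Y_{t,s}(y).
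\end{equation}
As $s$ decreases, $Y$ moves from $y$ to $y+1$ at an arrow $y+\frac12\to y-\frac12$, and from $y$ to $y-1$ at an arrow $y-\frac12\to y+\frac12$. So in reversed time these are the paths of a BDP $\hat X$ on $\Z+\frac12$ with intensities
\[
\hat\lambda_y(t)=\mu_{y+1/2}(-t),\qquad \hat\mu_y(t)=\lambda_{y-1/2}(-t).
\]
Conditions \eqref{A1} and \eqref{A2} pass to $\hat X$, and the dual of $\hat X$ is $X$. Objects related to $\hat X$ carry a hat.

\section{Basic estimates and classification}

Release a particle from the state $a$ at every moment of $[0,T]$. Let $\nu_a(T)$ be the number of different values among $X_{s,T}(a)$, $0\le s\le T$.

\begin{lemma}
Under \eqref{A1}, for all $\tau>0$ and integers $n\ge1$,
\begin{equation}\label{flux}
\E\nu_a(T)\le 2n+1+\frac{2T}{\tau}+\Delta_aT\sum_{\pm}\exp\Big(-\sum_{k=1}^{n-1}e^{-\tau\Delta_{a\pm k}}\Big).
\end{equation}
In particular $\E\nu_a(T)=o(T)$, uniformly over all intensities with given bounds $\Delta_k$.
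\end{lemma}

\begin{proof}
Let $a=0$. For $k\ge1$ let $S_k$ be the set of times in $[0,T]$ at which one of the released particles reaches $k$ for its first time. Put $x_k=\E(|S_k|-1)^+$. Every point of $S_1$ is the time of an arrow from $0$, so $x_1\le\Delta_0T$.

Let $u<u'$ be neighbouring points of $S_k$. If no arrow leaves $k$ in $(u,u']$, then the particles that arrived at $u$ and at $u'$ coincide from time $u'$ on, and they have the same first passage time to $k+1$. Hence $(|S_{k+1}|-1)^+$ is at most $(|S_k|-1)^+$ minus the number of such empty gaps.

The set $S_k$ is determined by the arrows leaving the states below $k$, so it is independent of the arrows leaving $k$. At most $T/\tau$ of its gaps are longer than $\tau$. Each of the others is empty with conditional probability at least $q_k=e^{-\tau\Delta_k}$. Thus $x_{k+1}\le x_k-q_k(x_k-T/\tau)$, and by iteration
\[
x_n\le \frac T\tau+\Delta_0T\prod_{k=1}^{n-1}(1-q_k).
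\]
At time $T$ the particles that have reached $n$ occupy at most $|S_n|$ states. The same argument applies to $-n$, and the remaining particles occupy at most $2n-1$ states. This gives \eqref{flux}. For the last assertion, divide by $T$, let $T\to\infty$, then $n\to\infty$ using \eqref{div}, and then $\tau\to\infty$.
\end{proof}

The first consequence needs no stationarity. Let $r(s,T)$ be the probability that no two of three independent copies of the process, started from $-1,0,1$ at time $s$, meet by time $T$. By the Karlin--McGregor formula \cite{KM}, this is the sum of all $3\times3$ minors of the corresponding rows of $P(s,T)$. So the theorem below is a quantitative way of saying that these rows are nearly linearly dependent for most $s$.

\begin{theorem}
Let $\lambda_k(t)+\mu_k(t)\le\Delta$ for all $k,t$, and let $\lambda_0(t)+\mu_0(t)\ge\delta>0$ for all $t$. Then for all integers $T\ge2$
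\begin{equation}\label{three}
\frac1T\sum_{s=1}^T r(s,T)\le\frac{C(\Delta,\delta)}{\log T}.
\end{equation}
For every large $T$ there are intensities with values in $\{1,8\}$ for which the left-hand side is at least $c/\log T$, with an absolute constant $c$.
\end{theorem}

\begin{proof}
Let $G_s$ be the event that during $(s-1,s]$ some arrow leaves $0$ and no arrow leaves $\pm1$. Its probability is at least $(1-e^{-\delta})e^{-2\Delta}$, and it is independent of the arrows after $s$. On $G_s$, no path started by time $s-1$ is at $0$ at time $s$. If in addition the paths started from $-1,0,1$ at time $s$ have not met by time $T$, then $X_{s,T}(0)\ne X_{s',T}(0)$ for all $s'\le s-1$. Therefore
\[
(1-e^{-\delta})e^{-2\Delta}\sum_{s=1}^Tr(s,T)\le\E\nu_0(T).
\]
Now \eqref{three} follows from \eqref{flux} with $n=\lceil\sqrt T\rceil+1$ and $\tau=(\log T)/(4\Delta)$.

For the lower bound put $w=\lceil2\log T\rceil$ and $\lambda_0=\mu_0=1$. Give a state $k\ne0$ intensity $8$ away from the origin and $1$ towards it if $|k|-t\in(0,w]+2w\Z$, and the reverse otherwise. Let $s$ be a multiple of $2w$, let $u=t-s$, and fix a large integer $R$. With probability at least $c(R)>0$, the three copies are at $-2R,0,2R$ when $u=R$ and have not met.

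From then on put $\rho=|X|-u$ for an outer copy and $\rho=u-|X|$ for the middle one. The copies cannot meet while all three values of $\rho$ are positive. Consider the drift of $e^{-\min(\rho,w)}$ while $\rho>0$. It is negative if $\rho\le w-1$ and $X\ne0$, because $8(e^{-1}-1)+(e-1)+1<0$. In the other cases it is at most $C(e^{-w}+e^{-u})$. By optional stopping, some $\rho$ becomes non-positive by time $T$ with probability at most $C(e^{-R}+Te^{-w})\le\frac12$. So $r(s,T)\ge c(R)/2$ for all multiples $s$ of $2w$.
\end{proof}

From now on assume \eqref{A1} and \eqref{A2}. Say that two points of $\R\times\Z$ belong to the same \emph{class} if their paths eventually coincide. Since paths preserve order, a class meets $\{t\}\times\Z$ in an interval of integers. Let $K(t)$ be the number of classes present at time $t$. It is non-decreasing in $t$ and stationary, so almost surely it does not depend on $t$. By ergodicity it equals a constant $K\le\infty$.

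\begin{lemma}
Under \eqref{A1} and \eqref{A2}, $K\le2$.
\end{lemma}

\begin{proof}
If $K\ge3$, then some class at time $0$ is a finite interval. So for some $a\le b$ the event $F$ that $\{a,\dots,b\}$ is a class at time $0$ has positive probability.

Let $G_u$ be the event that the range of $X_{-u,0}$ misses $\{a,\dots,b\}$. It occurs if the only arrows leaving $\{a-1,\dots,b+1\}$ during $(-u,0]$ are $a\to a+1,\dots,b\to b+1$, in this order. Thus for almost every $\omega$ we have $\Pr(G_u)>0$ for all large $u$. Given $\omega$, the events $F$ and $G_u$ are independent. Hence $\PP(F\cap G_u)=q>0$ for some $u$.

If the shift of $F\cap G_u$ by the time $nu$ occurs, then the class of $(nu,a)$ contains no point $(s,a)$ with $s\le(n-1)u$. So the paths from those points $(nu,a)$, $1\le n\le N$, for which this happens never meet. It follows that $\EE\nu_a(Nu)\ge qN$ for all $N$, contrary to Lemma~1.
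\end{proof}

\begin{theorem}
Under \eqref{A1} and \eqref{A2} the process is of exactly one of the following types. The type is not random, and the statements hold for almost every $\omega$.
\begin{enumerate}
\item[I.] There is exactly one limiting regime. It is strictly positive, it satisfies $\pi(t,\omega)=\pi(0,\theta_t\omega)$, and $\|\vp(t)-\pi(t)\|\to0$ for every initial distribution.
\item[II.] There is no limiting regime, and the process is weakly ergodic.
\item[III.] There is no limiting regime, and there are numbers $h_k(t,\omega)=h_k(0,\theta_t\omega)$, strictly increasing in $k$ with limits $0$ and $1$, such that for any initial distributions
\begin{equation}\label{memory}
\lim_{t\to\infty}\|\vp^*(t)-\vp^{**}(t)\|=2\Big|\sum_kh_k(0)\big(p^*_k(0)-p^{**}_k(0)\big)\Big|.
\end{equation}
\end{enumerate}
The process $X$ is of type I, II, III if and only if $\hat X$ is of type III, II, I respectively. In types II and III, for all $k$, $t$ and $\vp(0)$,
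\begin{equation}\label{null}
\lim_{s\to-\infty}\sup_ip_{ik}(s,t)=0,\qquad \lim_{T\to\infty}\frac1T\int_0^Tp_k(u)\,du=0 .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~2, both $K$ and $\hat K$ equal $1$ or $2$.

\emph{Step 1: the boundary between two classes.} Let $K=2$, and let $\Gamma(t)\in\Z+\frac12$ separate the lower class from the upper one at time $t$. A path stays in its class, so \eqref{dual} gives $\Gamma(s)=Y_{t,s}(\Gamma(t))$ for $s\le t$. The variable $\Gamma(t)$ is determined by the arrows after $t$. Put
\[
d_y(t)=\Pr(\Gamma(t)=y),\qquad h_k(t)=\Pr(\Gamma(t)<k).
\]
Then $t\mapsto d(-t)$ is a limiting regime of $\hat X$, and $h$ is harmonic for $X$. Both are stationary functions of $t$.

Choose $y_0$ with $\PP(d_{y_0}(0)>0)>0$. By ergodicity, $d_{y_0}(t)>0$ for arbitrarily large $t$. Also $\Pr(Y_{t,s}(y_0)=y)>0$ for large $t$. Hence $d_y(s)>0$ for all $y$ and $s$, and $h_k(s)$ increases strictly from $0$ to $1$.

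\emph{Step 2: harmonic functions.} Fix $\omega$ and let $f$ be harmonic. The bounded martingale $f(n,X_{s,n}(k))$ has a limit $\Phi(s,k)$, which depends only on the class of $(s,k)$. The variables $\Phi^\pm=\lim_{k\to\pm\infty}\Phi(s,k)$ are its values on the upper and the lower class; they coincide if $K=1$. They do not depend on $s$, and for every $s$ they are determined by the arrows after $s$. By Kolmogorov's zero--one law they are constants. Since $f(s,k)=\E\Phi(s,k)$, the function $f$ is constant if $K=1$, and
\begin{equation}\label{harm}
f(s,k)=\Phi^-+(\Phi^+-\Phi^-)h_k(s)\qquad\text{if }K=2 .
\end{equation}

\emph{Step 3: the distance between two solutions.} Let $z=\vp^*(0)-\vp^{**}(0)$. The norm $\|P(0,t)^Tz\|$ does not increase, and
\begin{equation}\label{max}
\lim_{t\to\infty}\|P(0,t)^Tz\|=\max\{z^Tf(0,\cdot):\ f\text{ harmonic},\ |f|\le1\}.
\end{equation}
The inequality $\ge$ is immediate. For the converse, choose vectors of signs $\sigma_n$ with $\|P(0,n)^Tz\|=z^TP(0,n)\sigma_n$. Along a subsequence, $P(m,n)\sigma_n$ converges pointwise for every integer $m$. By dominated convergence the limits define a harmonic function which attains the left-hand side.

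Since $\sum z_k=0$, Step~2 and \eqref{max} give weak ergodicity if $K=1$. If $K=2$, they give \eqref{memory}, because $|\Phi^\pm|\le1$ and the choices $f=\pm(2h-1)$ are allowed.

\emph{Step 4: limiting regimes.} Let $\hat K=2$. Step~1 applied to $\hat X$ gives a stationary path $Z(t)=X_{s,t}(Z(s))$, $t\in\R$, such that $Z(t)$ is determined by the arrows up to $t$. Its law $\pi(t)$ under $\Pr$ is a strictly positive stationary limiting regime of $X$. If $\pi'$ is any limiting regime, then by \eqref{dual} the function $f(t,y)=\sum_{k<y}\pi'_k(-t)$ is harmonic for $\hat X$. Its limits at $-\infty$ and $+\infty$ are $0$ and $1$, so $f=\hat h$ by \eqref{harm}. Hence the regime is unique.

Let $\hat K=1$. By \eqref{dual},
\[
\sup_ip_{ik}(s,t)\le g(s,t):=\Pr\big(Y_{t,s}(k-\tfrac12)\ne Y_{t,s}(k+\tfrac12)\big)\to0\qquad(s\to-\infty).
\]
This is the first part of \eqref{null}, and it excludes a limiting regime. Moreover $p_k(t)\le g(t-u,t)$ for $t\ge u$. By the ergodic theorem, the upper limit of the time average of $p_k$ is at most $\EE g(-u,0)$, which tends to $0$ as $u\to\infty$.

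\emph{Step 5: the case $K=\hat K=2$ is impossible.} In this case, by \eqref{dual}, the event $\{Z(t)>\Gamma(t)\}$ does not depend on $t$. So its $\PP$-probability is $0$ or $1$. But $Z(0)$ and $\Gamma(0)$ are independent given $\omega$, so this probability equals $\EE\sum_k\pi_k(0)h_k(0)$. The latter lies strictly between $0$ and $1$.

Thus $(K,\hat K)$ is $(1,2)$, $(1,1)$ or $(2,1)$. By Steps~3 and~4 these are the types I, II and III.
\end{proof}

The exceptional sets of $\omega$ in this proof are invariant under the flow. For intensities with a common period they are therefore empty.

In type III the law of $\Gamma(t)$ satisfies the forward equations of the dual process in reversed time:
\[
d_y'=(\lambda_{y-1/2}+\mu_{y+1/2})d_y-\lambda_{y+1/2}d_{y+1}-\mu_{y-1/2}d_{y-1}.
\]
The right-hand side is $d_y$ times the quantity $\beta^{**}$ which \cite[Theorem~1]{SRZK} attaches to the edge $y$ and the weights $d$. So the obstruction to weak ergodicity is itself a sequence of weights, summable and time-dependent. It is the distribution of the point that separates the two classes of paths.

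\begin{corollary}
Under \eqref{A1} and \eqref{A2}, for almost every $\omega$:
\begin{enumerate}
\item[(i)] a limiting regime exists if and only if $\limsup_{T\to\infty} T^{-1}\int_0^Tp_{00}(0,t)\,dt>0$, and then $X$ is weakly ergodic;
\item[(ii)] $X$ is weakly ergodic if and only if $\hat X$ has no limiting regime.
\end{enumerate}
If the intensities have a common period, then $X$ fails to be weakly ergodic if and only if both events $\{X(t)\to+\infty\}$ and $\{X(t)\to-\infty\}$ have positive probability.
\end{corollary}

\begin{proof}
In type I the average in (i) tends to $\EE\pi_0(0)>0$. So (i) and (ii) follow from Theorem~2.

Let the intensities be periodic. If $K=1$, then $\{X(t)\to+\infty\}$ does not depend on the starting point. It is thus a tail event of the arrows and has probability $0$ or $1$. If $K=2$, then by L\'evy's zero--one law $h_{X(t)}(t)$ tends to $1$ on the upper class and to $0$ on the lower one. For $s\le t$ we have $h_k(s)\ge e^{-\Delta_k(t-s)}h_k(t)$, and the same for $1-h_k$. So each periodic function $h_k$ is bounded away from $0$ and $1$. Hence the upper class goes to $+\infty$ and the lower one to $-\infty$, and both have positive probability.
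\end{proof}

\paragraph{The growth condition is sharp.} Let $\mu_k=2^{-|k|}$. Let $\lambda_k(t)=3\log(|k|+2)$ if $\lfloor t\rfloor-k$ is even, and $\lambda_k(t)=0$ otherwise. These intensities have period $2$ and positive means. The path from an even $k>0$ satisfies $X(n)=k+n$ for all $n\ge0$ with probability at least $1-\sum_{i\ge k}((i+2)^{-3}+2^{1-i})$. So three large even initial states give pairwise limiting distances close to $2$. Under \eqref{memory} one of the three distances would be the sum of the other two. Thus Theorem~2 fails if $o(\log|k|)$ is replaced by $O(\log|k|)$.

\section{Examples}

\subsection*{The double-ended queue}

Suppose that for some $n\ge1$ we have $(\lambda_k,\mu_k)=(\lambda_+,\mu_+)$ for $k\ge n$ and $(\lambda_k,\mu_k)=(\lambda_-,\mu_-)$ for $k\le-n$. Both examples of \cite{SRZK} have this form. Put
\[
v_\pm=\EE(\lambda_\pm-\mu_\pm),\quad B_\pm(t)=\int_0^t(\lambda_\pm-\mu_\pm)\,du,\quad A_\pm(t)=\Big|\int_0^t(\lambda_\pm+\mu_\pm)\,du\Big| .
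\]

\begin{theorem}
Let such a process satisfy \eqref{A1} and \eqref{A2}. For each sign with $v_\pm=0$, assume that almost surely
\begin{equation}\label{root}
\sup_{t\in\R}\big(B_\pm(t)^2-A_\pm(t)\big)<\infty .
\end{equation}
Then the process is of type I if $v_+<0<v_-$, of type III if $v_-<0<v_+$, and of type II in all other cases.
\end{theorem}

Since $A_\pm$ grows linearly, \eqref{root} holds if $B_\pm(t)=o(|t|^{1/2})$. It is automatic on a critical side when the intensities are finite sums of bounded periodic functions.

\begin{proof}
Above $n$ the process moves as the difference of two Poisson processes, with asymptotic speed $v_+$. So if $v_+>0$, the probability that the path from $x$ never reaches $n$ tends to $1$ as $x\to+\infty$. If also $v_-<0$, two distant paths fail to meet with positive probability, and the type is III. The dual process satisfies the hypotheses of the theorem with $-v_\pm$ and $B_\pm(-t)$ in place of $v_\pm$ and $B_\pm(t)$. Hence $v_+<0<v_-$ gives type I. By duality and reflection, it remains to show that type I is impossible when $v_+\ge0$.

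Assume type I. Let $\tau$ be the hitting time of $n$ for the process started from $x>n$ at time $0$. We claim that $\E\tau<\infty$ for almost every $\omega$. For the stationary path $Z$, let $R$ be the first positive integer with $Z(R)=n$. Kac's formula \cite{Kac} gives $\EE[R;Z(0)=n]\le1$. Since $\pi_n>0$, the process started from $n$ at any integer time $-m$ has, under $\Pr$, a finite mean time of return to $n$ at integer moments. Choose a large $m$ with $\int_{-m}^{-m+1}\lambda_n\,du>0$. With positive probability this process leaves $n$ during the first unit of time, makes only steps to the right, and is at $x$ at time $0$. The claim follows from the Markov property.

If $v_+>0$, the claim is false for large $x$. Let $v_+=0$. We use the second moment argument known for square-root boundaries \cite{BF}. The martingale $M(t)=X(t\wedge\tau)-x-B_+(t\wedge\tau)$ satisfies $\E M(t)^2=\E A_+(t\wedge\tau)\le\Delta_n\E\tau$. Hence $\E M(\tau)=0$ and $\E M(\tau)^2=\E A_+(\tau)$. Since $B_+(\tau)=-(x-n)-M(\tau)$, we obtain
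\[
\E\big(B_+(\tau)^2-A_+(\tau)\big)=(x-n)^2 .
\]
For large $x$ this contradicts \eqref{root}.
\end{proof}

\subsection*{A critically loaded queue with a limiting regime}

Now let passengers arrive at a constant rate, and let the rate of taxis depend on whether a passenger is waiting:
\begin{equation}\label{taxi}
\lambda_k=2,\qquad \mu_k(t)=2-b_-(t)\ \ (k\le0),\qquad \mu_k(t)=2-b_+(t)\ \ (k\ge1).
\end{equation}

\begin{theorem}
For every $\alpha>\frac12$ there is a stationary ergodic pair $(b_-,b_+)$ with values in $\{-1,0,1\}$ such that $v_-=v_+=0$, $B_\pm(t)=O(|t|^\alpha)$ almost surely, and the process \eqref{taxi} has the following properties.
\begin{enumerate}
\item[(a)] It is of type I.
\item[(b)] If the single intensity $\mu_0(t)$ is replaced by a constant $\varepsilon\in(0,\frac1{100}]$, there is no limiting regime.
\item[(c)] Let $\vp^N(t)$ be the distribution of the process truncated to $\{-N,\dots,N\}$ by putting $\lambda_N=\mu_{-N}=0$, and let both processes start from $0$. There is $c>0$ such that $\liminf_{t\to\infty}\EE\|\vp(t)-\vp^N(t)\|\ge c$ for all large $N$.
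\item[(d)] Neither of its restrictions to $\{k\ge0\}$ and $\{k\le0\}$, with reflection at $0$, has a limiting regime. Its dual visits every state infinitely often but is not weakly ergodic.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} A \emph{cycle} with parameters $a\ge w$ consists of the six phases in the table. Here $V_\pm$ is the integral of $b_\pm$ from the beginning of the cycle, and the last three rows refer to the end of each phase.
\[
\begin{array}{l|cccccc}
\text{phase}&1&2&3&4&5&6\\ \hline
\text{length}&2a&w&a&2a+w&a&2a\\
b_-&+1&-1&-1&+1&-1&-1\\
b_+&-1&-1&+1&+1&+1&-1\\ \hline
V_-&2a&2a-w&a-w&3a&2a&0\\
V_+&-2a&-2a-w&-a-w&a&2a&0\\
\text{typical }X&0&-w&-a-w&a&2a&0
\end{array}
\]
Phase~1 brings the particle to the origin. Its inward drift is compensated by outward drift in phases~3 and~5, so a cycle has zero total drift on each side. But the particle spends phases~3 and~5 on opposite sides of the origin, so for it the two outward pushes cancel.

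We may assume $\alpha<1$. Take a transcendental $L>1000$ so large that $L<H^\alpha$, where $H=L^2/4$. For $j\ge1$ put $\ell_j=L^j$ and $T_j=H^j$, so that $\ell_j^2=4^jT_j$. A \emph{block of level $j$} consists of $2^j$ consecutive cycles with parameters
\[
w=40j,\qquad a_i=\ell_j(2-i2^{-j}),\quad i=1,\dots,2^j .
\]
Its length $D_j$ satisfies $D_j\le17(2L)^j<T_j/2$.

Let the $U_j$ be independent and uniform on $[0,T_j)$. The intervals $U_j+nT_j+[0,D_j)$, $n\in\Z$, are the \emph{slots} of level $j$. For any interval $I$,
\begin{equation}\label{slot}
\PP(\text{a slot of level $j$ meets }I)\le(|I|+D_j)/T_j .
\end{equation}
So almost surely only finitely many slots meet each bounded interval. Call a slot \emph{active} if it meets no slot of a higher level. Active slots are disjoint. Run a block of the corresponding level in each of them, and put $b_\pm=V_\pm=0$ elsewhere. The frequencies $H^{-j}$ are rationally independent, so the time shift acts ergodically on $(U_j)$.

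We have $B_\pm(t)=V_\pm(t)-V_\pm(0)$, and $|V_\pm|\le6\ell_j$ in a block of level $j$. By \eqref{slot} and the Borel--Cantelli lemma, for large $j$ no slot of level $j$ meets $[-T_j/j^2,T_j/j^2]$. Since $L<H^\alpha$, this gives $B_\pm(t)=O(|t|^\alpha)$, and hence $v_\pm=0$.

\emph{Fluctuations.} Below the constants depend only on $L$. For each process considered, $M$ denotes the process minus the integral of its drift. This martingale has jumps $\pm1$ at total rate at most $5$. By the exponential martingale inequality, its oscillation over an interval $I$ exceeds $x$ with probability at most $C\exp(-c\min(x,x^2/|I|))$. Hence each of the bounds
\begin{equation}\label{osc}
\osc M\le\ell_j^{2/3}\ \text{ on a slot of level }j,\qquad
\osc M\le\frac{\ell_j}{16L}\ \text{ on an interval of length}\le T_j
\end{equation}
fails with probability at most $Ce^{-c4^j}$.

If no slot of level $\ge j$ meets $(s,t)$, then $\osc B_\pm\le12\ell_{j-1}$ on $[s,t]$. Considering the path after its last visit to $0$, if there is one, we get
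\begin{equation}\label{gap}
|X(t)|\le|X(s)|+1+12\ell_{j-1}+\osc_{[s,t]}M .
\end{equation}
This also holds after the change of $\mu_0$ in (b).

\emph{One block.} Consider a cycle of level $j$ which begins with $|X|\le\ell:=\ell_j$. In phase~1 the generator maps $W(k)=e^{|k|/10}$ to a function not exceeding $-W/20+2/5$. Indeed, both $2(e^{0.1}-1)+3(e^{-0.1}-1)$ and $2(e^{-0.1}-1)+(e^{0.1}-1)$ are less than $-1/20$, and $3(e^{0.1}-1)<7/20$. The phase lasts at least $2\ell$, so the position $\xi$ at its end satisfies
\begin{equation}\label{nine}
\E e^{|\xi|/10}\le9 .
\end{equation}
This too remains true in (b).

Let $S(u)$ be the walk started from $\xi$ with birth rate $2$ and death rate $3$. Then $e^{S(u)/10+u/20}$ is a supermartingale, so
\[
\Pr\big(S(u)\ge1\text{ for some }u\ge w\big)\le9e^{-w/20}=9e^{-2j}.
\]
We can couple $X$ and $S$ so that, outside this event, they coincide in phases~2 and~3, and $X$ has drift $-1$ there. In phases~4 and~6 the drift does not depend on the state. Suppose also that $|\xi|\le\ell^{2/3}$ and that the first bound in \eqref{osc} holds. Then $X$ stays within $2\ell^{2/3}$ of the broken line given by the last row of the table; in particular it stays positive in phase~5. Summing the exceptional probabilities over the $2^j$ cycles, we see that, except with probability $Ce^{-j}$,
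\begin{equation}\label{block}
|X|\le\ell_j\text{ at the start of the block}\ \Longrightarrow\ |X|\le2\ell_j^{2/3}\text{ at the end of each of its cycles}.
\end{equation}

\emph{Proof of (a).} Almost surely, for all large $j$, the slots that meet $[-3T_{j+1},0]$ have levels at most $6j/5$, and those of them with levels $\ge j$ are pairwise disjoint. Indeed, by \eqref{slot} and independence, the probability of the contrary is at most
\[
\sum_{i>6j/5}\frac{3T_{j+1}+D_i}{T_i}+Cj^2\,\frac{(2L)^{6j/5}}{H^j},
\]
which is summable in $j$.

Let $e_j$ be the right end of the slot of level $j$ that begins in $[-2T_j,-T_j)$. For large $j$, the slots of levels $\ge j$ that meet $(e_{j+1},e_j)$ lie in $[e_{j+1},e_j]$ and are active. There are at most $Cj$ of them, and each is preceded by a gap of length at most $T_j$ that is free of such slots.

Suppose $|X|\le\ell_j/2$ at the beginning of one of these gaps. Except with probability $Ce^{-j}$, \eqref{osc} and \eqref{gap} give $|X|\le\ell_j$ at its end, and then \eqref{block} gives $|X|\le2L^{4j/5}\le\ell_{j-1}/2$ at the end of the next block. Therefore $|X(e_{j+1})|\le\ell_j/2$ implies $|X(e_j)|\le\ell_{j-1}/2$, except with probability $Cje^{-j}$.

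These probabilities are summable. So for some $j_0=j_0(\omega)$ and all $j>j_0$,
\[
\Pr\big(|X_{e_j,e_{j_0}}(0)|\le\ell_{j_0}\big)\ge\tfrac12 .
\]
Since $e_j\to-\infty$, this contradicts \eqref{null}. By Theorem~2 the process is of type I.

\emph{Proof of (b).} Let $X^\varepsilon$ be the modified process. Consider a block of a large level $j$ which begins with $X^\varepsilon\ge-\ell$, where $\ell=\ell_j$. Call its $i$th cycle a \emph{miss} if it ends with $X^\varepsilon\ge2a_i+w-\ell^{2/3}$. We claim that a cycle which begins with $X^\varepsilon\ge-\ell$ is a miss with conditional probability at least $ce^{-\varepsilon w}$.

By monotonicity and \eqref{nine}, phase~1 ends with $X^\varepsilon\ge-30$ with probability at least $\frac12$. With probability at least $c$, the process then enters $\{k\ge0\}$ within one unit of time. With probability at least $e^{-\varepsilon w}$, it stays there until phase~3 begins. Now compare it with the walk $S$ started from $0$ with rates $2$ and $2-b_+(t)$. Since $\varepsilon\le1$, we can keep $X^\varepsilon\ge S$ as long as $S\ge0$. In phases~3--5 the walk has rates $2$ and $1$, so it stays non-negative with probability at least $\frac12$. If the first bound in \eqref{osc} holds for $S$, then $S\ge2a_i+w-\ell^{2/3}$ throughout phase~6. This proves the claim.

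The process $X^\varepsilon$ dominates $X$. So by \eqref{block} every cycle begins with $X^\varepsilon\ge-\ell$, except with probability $Ce^{-j}$. The probability that there is no miss is therefore at most
\[
Ce^{-j}+(1-ce^{-40\varepsilon j})^{2^j},
\]
which tends to $0$ because $40\varepsilon<\log2$. In the cycles after the $i$th we have $V_+\ge-2a_i-w+2^{1-j}\ell$, and $2^{1-j}\ell>2\ell^{2/3}$. So after a miss, provided \eqref{osc} holds, $X^\varepsilon$ stays positive and ends the block with $X^\varepsilon\ge\ell$.

By \eqref{slot}, with $\PP$-probability at least $\frac12$ the interval $[0,T_j]$ contains a slot of level $j$ and meets no other slot of level $\ge j$. Let this happen and let $X^\varepsilon(0)=0$. With probability tending to $1$, \eqref{gap} gives $X^\varepsilon\ge-\ell_j$ at the start of the block, the block ends with $X^\varepsilon\ge\ell_j$, and the process then loses at most $12\ell_{j-1}+\ell_j/(16L)$ by time $T_j$. Hence
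\[
\liminf_{j\to\infty}\PP\big(X^\varepsilon(T_j)\ge\ell_j/2\big)\ge\tfrac12 .
\]
In type I the law of $X^\varepsilon(t)$ under $\PP$ would converge to $\EE\pi(0)$. So the type is II or III.

\emph{Proof of (c).} Let $N$ be large, choose $j$ with $\ell_{j-1}<2N\le\ell_j$, and let $t\ge T_j$. A slot of level $j$ ends in $[t-T_{j-1}/2,t]$ with probability $1/(2H)$. Given this, by independence and \eqref{slot}, with probability at least $\frac14$ no other slot of level $\ge j-1$ meets $I=[t-T_{j-1}/2-D_j,t]$. Suppose that both events occur. By \eqref{osc}, the martingale of the truncated process $X^N$ satisfies $\osc_IM\le N/8$ with probability tending to $1$. Suppose this as well.

The last phase of the block lasts $2\ell_j\ge4N$, and during it the drift is at most $-1$ in every state other than $-N$. So $X^N$ visits $-N$ in this phase and ends it with $X^N\le-N+1+N/8$. From then until time $t$, its drift in $\{-N+1,\dots,0\}$ is $b_-$, and $\osc B_-\le12\ell_{j-2}<24N/L$. Hence up to time $t$ it does not exceed $-N+1+N/4+24N/L\le-N/2$.

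Thus $\PP(X^N(t)\le-N/2)\ge1/(9H)$ for all $t\ge T_j$. By (a), $\PP(X(t)\le-N/2)$ converges as $t\to\infty$ to $\sum_{k\le-N/2}\EE\pi_k(0)$, which tends to $0$ as $N\to\infty$. This proves (c).

\emph{Proof of (d).} Let $S_\pm(t)$ be the walk on $\Z$ with birth rate $2-b_\pm(-t)$ and death rate $2$, started from $0$. It has independent increments, mean $B_\pm(-t)$ and variance at least $3t$. Its mean is constant on the unbounded set of times with $V_\pm(-t)=0$. By the central limit theorem and Kolmogorov's zero--one law, $S_\pm$ is almost surely unbounded in both directions.

By Loynes' formula \cite{Loynes}, the restriction to $\{k\ge0\}$, started from $0$ at time $-t$, has at time $0$ the law of $\max_{0\le u\le t}(-S_+(u))$. This tends to infinity, so by monotonicity there is no limiting regime. The other half is treated in the same way.

The dual process moves as $S_+$ while it is positive and as $S_-$ while it is negative. So it changes sign infinitely often. Its intensities lie in $[1,3]$, so it visits every state infinitely often. By (a) and Theorem~2 it is of type III.
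\end{proof}

Part (d) shows that the description of type III by the direction of escape, which holds for periodic intensities by Corollary~1, does not extend to stationary ones.

\section{Conclusion}

A bilateral BDP with stationary intensities satisfying \eqref{A1} and \eqref{A2} has at most one limiting regime and remembers at most one number about its initial distribution. Weak ergodicity and the existence of a limiting regime are linked by duality, and neither criterion involves a choice of weights. For double-ended queues satisfying \eqref{root} on their critical sides, both properties are decided by two mean drifts.

For general state dependence, Theorem~2 gives neither a closed formula for the type nor a rate of convergence. For rates, bounds such as those of \cite{SRZK} are still needed. Theorem~4 limits what a general formula could look like: no criterion that ignores finitely many states can be both necessary and sufficient. It also shows that the existence of a limiting regime does not by itself justify truncation.

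\end{document}
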